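# THE SHARP DECAY EXPONENT FOR THE MODIFIED MANN ITERATION OF ASYMPTOTICALLY NONEXPANSIVE MAPPINGS IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $T$ be an asymptotically nonexpansive self-mapping of a closed convex subset of a Hilbert space, with constants $k_n$ and with a fixed point. We prove that the modified Mann iteration, with arbitrary parameters bounded away from $0$ and $1$, converges weakly to a fixed point whenever $k_n=1+O(n^{-p})$ for some $p>1/2$. The usual hypothesis $\sum(k_n-1)<\infty$ corresponds to $p>1$. Our exponent is sharp: at $p=1/2$, weak convergence can fail on a bounded set with the constant parameter $3/5$. If an equilibrium step is added to the iteration, convergence can fail for every $p<1$.

*Key words and phrases.* Asymptotically nonexpansive mapping, modified Mann iteration, weak convergence, generalized equilibrium problem.

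## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, and $F(T)$ is the fixed point set of $T:C\to C$. Following Goebel and Kirk [3], $T$ is called asymptotically nonexpansive if there are numbers $k_n\ge1$ with $k_n\to1$ and
$$\|T^nx-T^ny\|\le k_n\|x-y\|,\qquad x,y\in C,\ n\ge1. \tag{1.1}$$
The basic method for this class is the modified Mann iteration of Schu [11],
$$x_{n+1}=\alpha_nx_n+(1-\alpha_n)T^nx_n,\qquad x_1\in C, \tag{1.2}$$
under the condition

(B) $b\le\alpha_n\le1-b$ for all $n$ and some $b\in(0,1/2]$.

In Hilbert spaces the standard result reads as follows.

**Theorem 1.1** ([7], [11], [12]). *Let $T$ satisfy (1.1) with $F(T)\neq\emptyset$, and assume (B) and*
$$\sum_{n\ge1}(k_n-1)<\infty. \tag{1.3}$$
*Then (1.2) converges weakly to a fixed point of $T$.*

Kim and Xu [7] treated asymptotically strict pseudo-contractions, and Qin et al. [10] treated finite families of them. Liu [9] added a generalized equilibrium problem, given by a monotone bifunction $F$ and an inverse-strongly monotone mapping $A$. For one mapping, that scheme is
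$$\begin{cases}y_n=\alpha_nx_n+(1-\alpha_n)T^nx_n,\\ F(x_{n+1},y)+\langle Ay_n,y-x_{n+1}\rangle+\lambda_n^{-1}\langle y-x_{n+1},x_{n+1}-y_n\rangle\ge0,\quad y\in C.\end{cases} \tag{1.4}$$

All these results assume (1.3), as do the quantitative results of [8], although existence of fixed points on bounded sets needs only $k_n\to1$. The assumption can be avoided by changing the method, for instance by selecting sparse powers [2] or adding projections [6]. The question whether (1.2) itself needs it goes back to Tan and Xu [12].

We determine exactly which rates $k_n=1+O(n^{-p})$ can replace (1.3) in Theorem 1.1: they are those with $p>1/2$ (Theorems 3.1 and 3.2). For (1.4), the critical exponent remains $1$ (Remark 1).

The usual proof allows an expansion of $k_n-1$ at every step. Along a true orbit of $T$, these expansions cannot accumulate. We compare (1.2) with an iteration on averaged orbits, show that its velocity varies slowly, and deduce that most of the expansions cancel.

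We use several classical ideas: the variance computation behind Baillon's ergodic theorem [1], the supremum metric associated with uniformly Lipschitzian mappings [4], John's dyadic comparison of directions [5], Widman's hole-filling argument, and the proof of Marchaud's inequality.

## 2. Preliminaries

Weak convergence is written $\rightharpoonup$, and $P_D$ is the metric projection onto a closed convex set $D$. All random vectors take finitely many values, and $\operatorname{Var}\xi=\mathbb E\|\xi-\mathbb E\xi\|^2$. We use
$$\mathbb E\|\xi-x\|^2=\|\mathbb E\xi-x\|^2+\operatorname{Var}\xi, \tag{2.1}$$
$$\|\alpha x+\beta y\|^2=\alpha\|x\|^2+\beta\|y\|^2-\alpha\beta\|x-y\|^2\qquad(\alpha+\beta=1). \tag{2.2}$$

**Lemma 2.1.** *Let $T$ be asymptotically nonexpansive. Then $F(T)$ is closed and convex. If $x_n\in C$, $x_n\rightharpoonup w$ and $x_n-Tx_n\to0$, then $Tw=w$.*

*Proof.* The first assertion is standard [3], [10]. Put $r=\limsup\|x_n-w\|$. Since $x_n-T^mx_n\to0$ for each $m$,
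$$r^2+\|w-T^mw\|^2=\limsup_n\|x_n-T^mw\|^2\le k_m^2r^2.$$
Thus $T^mw\to w$, and continuity gives $Tw=w$. □

For the rest of this section, assume (B), $0\in F(T)$, and $k_m\le1+\kappa m^{-p}$ with $1/2<p\le3/5$. The constants in $\lesssim$ and $O(\cdot)$, and the small constants $c>0$, depend only on $b,\kappa,p$. The integer $N$ is sufficiently large in terms of these numbers.

Choose $\varepsilon=c_0N^{-p}$, with a constant $c_0\ge1$, so that $k_m^2\le1+\varepsilon$ for $m\ge N/5$. Put
$$\delta=\frac{p-1/2}{11},\qquad P=\lfloor N^\delta\rfloor,\qquad K=P^{I_0},\qquad B=\frac N{\log^2N},$$
where the integer $I_0$ satisfies $\frac12+5\delta\le I_0\delta<\frac12+6\delta$. Then
$$P^4\big(K\varepsilon+K^{3/2}/B+\sqrt N/K\big)\lesssim N^{-\delta}. \tag{2.3}$$

Let $\{x_n\}$ satisfy (1.2), and write
$$\beta_n=1-\alpha_n,\qquad d_n=\|T^nx_n-x_n\|,\qquad \omega_l(x)=\max_{0\le r\le l}\|T^rx-x\|.$$
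By (2.2),
$$\|x_{n+1}\|^2+b^2d_n^2\le(1+\varepsilon)\|x_n\|^2,\qquad n\ge N. \tag{2.4}$$
The triangle inequality along $x_n,x_{n+1},T^{n+1}x_{n+1},T^{n+1}x_n,Tx_n$ gives
$$\omega_l(x_n)\lesssim l\|x_n-Tx_n\|\lesssim l(d_n+d_{n+1}). \tag{2.5}$$

The next lemma bounds expansion by the decrease of a potential. Its constants may also depend on the radius $R$, which will be $O(1)$ in the application.

**Lemma 2.2.** *There is $\psi:C\to\mathbb R$ with the following properties on $\{x\in C:\|x\|\le R\}$.*

(a) $0\le\psi\lesssim\varepsilon$.

(b) $|\psi(x)-\psi(x')|\lesssim\sqrt\varepsilon\,\log N\,(\|x-x'\|+N^{-10})$.

(c) *If $m\ge N/5$, $\xi$ takes values in this set, and $\ell=(1+2\varepsilon)\operatorname{Var}\xi-\operatorname{Var}T^m\xi$, then $\ell\ge0$ and*
$$\mathbb E\|T^m\xi\|^2-\mathbb E\|\xi\|^2\le\psi(\mathbb E\xi)-\psi(\mathbb ET^m\xi)+O(\sqrt{\varepsilon\ell}+\ell).$$

*Proof.* Give $C$ the metric $\sup\{\|T^mx-T^my\|:m=0\text{ or }m\ge N/5\}$. It lies between $\|x-y\|$ and $(1+\varepsilon)\|x-y\|$, and each $T^m$ with $m\ge N/5$ is nonexpansive for it. Let $V(x)$ be the infimum of the lengths, in this metric, of paths in $C$ from $x$ to $0$. Then $V\circ T^m\le V$ for these $m$, and $\psi=V^2-\|\cdot\|^2$ satisfies $0\le\psi(x)\le3\varepsilon\|x\|^2$. This proves (a).

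Let $(g_r)_{0\le r\le\Lambda}$ be a path from $x$ to $0$, parametrized by length. For all $y\in C$,
$$\|x-g_r\|\le r,\qquad V(y)\le\Lambda-r+(1+\varepsilon)\|y-g_r\|. \tag{2.6}$$

For (b), put $\eta=N^{-10}$ and $e=x'-x$. By subdivision and symmetry, it suffices to show $\psi(x')-\psi(x)\lesssim\sqrt\varepsilon\,\eta\log N$ when $\|e\|\le\eta$. This is immediate if $V(x)\le\eta/\sqrt\varepsilon$. Otherwise take $\Lambda\le V(x)+\sqrt\varepsilon\eta$, and take $r=2^{-i}\Lambda$ between $\eta/(2\sqrt\varepsilon)$ and $\eta/\sqrt\varepsilon$. Then $i\lesssim\log N$.

For $r\le s\le\Lambda/2$, (2.6) with $y=x$ gives $\|x-g_{2s}\|\ge2s(1-O(\varepsilon))$. The parallelogram law yields $\|x-2g_s+g_{2s}\|\lesssim\sqrt\varepsilon s$. Summing over dyadic $s$, we get
$$\|(x-g_r)/r-x/\Lambda\|\lesssim\sqrt\varepsilon\log N.$$
Since $\|x'-g_r\|\le r+\langle x-g_r,e\rangle/r+\eta^2/(2r)$, (2.6) gives
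$$V(x')\le\Lambda+\langle x,e\rangle/\Lambda+O(\sqrt\varepsilon\,\eta\log N).$$
Square this and subtract $\|x'\|^2\ge\|x\|^2+2\langle x,e\rangle$ to obtain (b).

For (c), note that $\operatorname{Var}T^m\xi\le(1+\varepsilon)\operatorname{Var}\xi$, so $\ell\ge\varepsilon\operatorname{Var}\xi$. We may assume $\ell>0$. Put $x=\mathbb E\xi$ and $y=\mathbb ET^m\xi$. By (2.1),
$$\|y-T^mg\|^2\le(1+\varepsilon)\|x-g\|^2+\ell,\qquad g\in C.$$
Let $r=\sqrt{\ell/\varepsilon}$. If $r\le V(x)$, take $g=g_r$, use $V(T^mg_r)\le\Lambda-r$, and let $\Lambda\to V(x)$. This gives $V(y)\le V(x)+O(\sqrt{\varepsilon\ell})$. If $r>V(x)$, take $g=0$ to get $V(y)^2\le V(x)^2+O(\ell)$. In both cases (c) follows from (2.1). □

The following scalar lemma allows the parameters to vary arbitrarily.

**Lemma 2.3.** *Let $t_0=0$ and $t_{j+1}-t_j=\beta_j\in[b,1-b]$ for $0\le j<L$. Let $f$ be affine on each $[t_j,t_{j+1}]$ and zero outside $[0,t_L]$, with $|f|\le Y$. Put $h_0=18/b$. Suppose that $\Phi\in L^1(\mathbb R)$ satisfies $\int\Phi\le Y$ and the following conditions.*

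(a) *For all $t$ and all $r,r'\in[0,h_0]$,*
$$r'f(t-r)+rf(t+r')\le(r+r')\Phi(t).$$

(b) *For each $h\ge h_0$ there are functions with $\|\Theta_h\|_1\le h^2Y$ and $\|e_h\|_1\le hY$ such that*
$$\tfrac12\big(f(t-h)+f(t+h)\big)\le\Phi(t)+\Theta_h(t)-\Theta_h(t+1)+e_h(t).$$

*Then $\sum_{j<L}\beta_jf(t_j)\lesssim Y\log(2L)$.*

*Proof.* Put $D=\Phi-f\ge0$, $\Gamma=\int D$, and
$$\Delta_hf=\tfrac12\big(f(\cdot-h)+f(\cdot+h)\big)-f.$$
Let $\chi_h$ be the uniform probability density on $[-h/2,h/2]$, and let $f^h=\chi_h*\chi_h*f$.

A function of integral zero has $L^1$ norm at most twice that of any majorant. Hence (a) and (b) give
$$\|f^{h_0}-f\|_1\le2\Gamma,\qquad\|\chi_h*\Delta_hf\|_1\le2\Gamma+6hY.$$
Since $f^{2h}-f^h=\frac12\chi_h*\chi_h*\Delta_hf$, its derivative has $L^1$ norm at most $2\Gamma/h+6Y$. Also $\|(f^h)'\|_1\le2Y$ for $h\ge L$. Summing over $h=2^ih_0$ gives $\|(f^{h_0})'\|_1\le4\Gamma/h_0+O(Y\log 2L)$. Therefore
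$$\|f(\cdot+h_0)-f\|_1\le8\Gamma+O(Y\log2L). \tag{2.7}$$

Set $\beta_{-1}=0$, $s_j=t_j+\frac{b\beta_{j-1}}{2(1-b)}$, and $S=\sum_{j<L}(s_{j+1}-s_j)f(t_j)$. The $s_j$ increase, and the trapezoid rule gives
$$\sum_{j<L}\beta_jf(t_j)=b\int f+(1-b)S+O(Y). \tag{2.8}$$
For $t\in[s_j,s_{j+1})$ we have $r=t-t_j\in[0,2]$. By (a) with $r'=h_0$,
$$f(t_j)\le f(t)+D(t)+\frac r{h_0}\big(D(t)+f(t)-f(t+h_0)\big).$$
Integrating and using (2.7), we obtain $S\le b\Gamma+O(Y\log2L)$. Since $\int f\le Y-\Gamma$, (2.8) proves the lemma. □

We now prove the main estimate.

**Lemma 2.4.** *Let $N\le n\le2N$, $l=P^i$ and $L=P^{i+2}$, where $2\le i\le I_0-2$. Put*
$$\bar d^{\,2}=\frac1L\sum_{j=0}^{L-1}d_{n+j}^2,\qquad E=\omega_l(x_n)+d_n+P^2\bar d+\varepsilon\|x_n\|.$$
*Then*

(i) $\omega_{Pl}(x_{n+L})\lesssim E$;

(ii) $\|x_{n+L}\|^2+c\sum_{j=0}^{L-1}d_{n+j}^2\le\|x_n\|^2+O(P^2E\|x_n\|\log N)$.

*Proof.* We may assume $x_n\ne0$ and, by scaling, $\|x_n\|=1$. In this proof $x_j,\alpha_j,\beta_j,d_j$ denote the terms with original index $n+j$. Put $v_j=T^{n+j}x_j-x_j$, $\omega=\omega_l(x_0)$ and $Y=P^2E$.

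*Step 1. An iteration on averaged orbits.*

Let $w$ be the probability vector on the integers in $[N/5,N/2]$ proportional to $e^{-|a-N/3|/B}$. For a bounded sequence $z=(z(s))_{s\ge0}$, of vectors or scalars, write
$$|z|^2=\sum_aw(a)\|z(a)\|^2,\qquad|z|_\infty=\sup_s\|z(s)\|,\qquad(Uz)(s)=z(s+1).$$
For $C$-valued $z$, define
$$(G_jz)(s)=\sum_aw(a)T^{n+j+s-a}z(a).$$
All the exponents are at least $N/2$. Hence
$$G_{j+1}=UG_j,\qquad|G_jz-G_jz'|_\infty^2\le(1+\varepsilon)|z-z'|^2. \tag{2.9}$$

For $0\le r\le K$ we have $|w(a-r)-w(a)|\lesssim(r/B)w(a)$, except near the ends of the support, where the total mass is $O(N^{-20})$. Thus, if $|z|_\infty\lesssim1$ and $y\in H$ has norm $O(1)$,
$$|U^rz|^2\le(1+O(r/B))|z|^2+O(N^{-20}), \tag{2.10}$$
$$\|(U^rG_jz-G_jU^rz)(s)\|\lesssim\frac rB\Big(\sum_aw(a)\|T^{n+j+r+s-a}z(a)-y\|^2\Big)^{1/2}+N^{-10}. \tag{2.11}$$
For (2.11), write the difference as $\sum_a(w(a)-w(a-r))(T^{n+j+r+s-a}z(a)-y)$.

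Define random points of $C$ recursively. Let $\xi_0=T^rx_0$, with $r$ uniform on $\{0,\dots,l-1\}$. Given $\xi_j$, put
$$z_j(s)=\mathbb ET^s\xi_j,\qquad\eta_j=T^{n+j-a}z_j(a),\quad a\text{ having law }w.$$
Let the law of $\xi_{j+1}$ be the mixture of those of $\xi_j$ and $\eta_j$, with weights $\alpha_j$ and $\beta_j$. Then
$$z_{j+1}=z_j+\beta_ju_j,\qquad\text{where } y_j=G_jz_j,\quad u_j=y_j-z_j.$$
Since $L\varepsilon\le1$, we have $|z_j|_\infty\lesssim1$ for $j\le L$. Set
$$q_j=\mathbb E\|x_j-\xi_j\|^2,\quad\sigma_j=\sum_aw(a)\operatorname{Var}T^a\xi_j,\quad\zeta_j(s)=(\operatorname{Var}T^s\eta_j)^{1/2},\quad M_j=|u_j|_\infty.$$
Initially $q_0+\sigma_0+M_0^2\lesssim E^2$ and $|Uz_0-z_0|\lesssim\omega/l$. By (2.1),
$$\begin{aligned}\sum_aw(a)\|T^ax_j-z_j(a)\|^2&\le(1+\varepsilon)q_j-\sigma_j,\\ \mathbb E\|T^{n+j}x_j-\eta_j\|^2&\le(1+3\varepsilon)q_j-\sigma_j.\end{aligned} \tag{2.12}$$

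*Step 2. Comparison of the two iterations.*

The variance formula for a mixture, (2.2) and (2.12) give
$$\sigma_{j+1}=\alpha_j\sigma_j+\beta_j|\zeta_j|^2+\alpha_j\beta_j|u_j|^2, \tag{2.13}$$
$$q_{j+1}\le(1+3\varepsilon)q_j-\beta_j\sigma_j+\alpha_j\beta_j\big(\|u_j(0)\|^2-\|v_j-u_j(0)\|^2\big).$$
Subtracting, we obtain
$$q_{j+1}-\sigma_{j+1}+b^2R_j\le q_j-\sigma_j+3\varepsilon q_j+(M_j^2-|u_j|^2), \tag{2.14}$$
where
$$R_j=|\zeta_j|^2+\big(M_j^2-\|u_j(0)\|^2\big)+\|v_j-u_j(0)\|^2.$$
Note that $M_j^2\le2(R_j+d_j^2)$ and $d_j^2\le2(R_j+M_j^2)$. Put
$$X^2=\max_{j\le L}(q_j+M_j^2)+\sum_{j<L}R_j,\qquad Z=\sum_{j<L}(M_j^2-|u_j|^2),$$
$$\rho=\max_{j\le L}\big(|Uz_j-z_j|+|UG_0z_j-G_0z_j|_\infty\big).$$

By (2.10) and (2.11), with $y=y_j(s+r)$,
$$|U^rG_jz_j-G_jU^rz_j|\lesssim(r/B)|\zeta_j|+N^{-10}. \tag{2.15}$$
Consequently,
$$|Uz_{j+1}-z_{j+1}|\le(1+\varepsilon)|Uz_j-z_j|+O(|\zeta_j|/B+N^{-10}).$$
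Next apply (2.11) to $G_0$, with $r=1$ and $y=T^{n+1+s}x_j$. By (2.9) and (2.12),
$$|UG_0z_j-G_0z_j|_\infty\lesssim|Uz_j-z_j|+X/B+N^{-10}.$$
These two estimates imply
$$\rho\lesssim\omega/l+\sqrt L\,X/B+N^{-9}. \tag{2.16}$$

We also have
$$u_{j+1}=\alpha_ju_j+(G_jz_{j+1}-G_jz_j)+(U-I)G_jz_{j+1}. \tag{2.17}$$
Thus $M_{j+1}\le\alpha_jM_j+\beta_j\sqrt{1+\varepsilon}\,|u_j|+\rho$, and so
$$M_{j+1}^2\le(1+\varepsilon)M_j^2-\beta_j(M_j^2-|u_j|^2)+2\rho M_{j+1}.$$
Sum this inequality, using $\sum_{j\le L}M_j\lesssim L\bar d+\sqrt LX$. By (2.16), (2.3), $L/l=P^2$ and $\sqrt L\le l$,
$$\max_{j\le L}M_j^2+Z\lesssim E^2+EX+N^{-\delta}X^2.$$

Since $q_j-\sigma_j\ge-\varepsilon q_j$, summation of (2.14) gives the same bound for $\sum R_j$ and for each $q_j-\sigma_j$. Then (2.13) gives it for each $\sigma_j$. Hence it also holds for $X^2$. We conclude that
$$X\lesssim E,\qquad Z\lesssim E^2,\qquad\rho\lesssim Y/L. \tag{2.18}$$

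*Step 3. Proof of* (i).

Let $m=2Pl$. For $0\le r\le m$ put
$$W_j(r)=|U^rz_j-z_j|^2,\qquad J_j(r)=|y_j-U^rz_j|^2.$$
Both are $O(Y^2)$. Fix $j<L$ and $r$, and write $\nabla=U^r-I$ and $g=G_jz_{j+1}-y_j$. By (2.9) and (2.15),
$$|g|^2\le|\beta_ju_j|^2+e_j,\qquad|g-\nabla y_j|^2\le|\beta_ju_j-\nabla z_j|^2+e_j,\qquad|\nabla y_j|^2\le W_j(r)+e_j,$$
where $e_j$ is a constant multiple of $\varepsilon Y^2+LY|\zeta_j|/B$. By (2.3) and (2.18), $\sum e_j\lesssim E^2$.

Put $D_j(r)=W_j(r)-|\nabla y_j|^2+e_j\ge0$. Convexity gives
$$bD_j(r)\le W_j(r)-W_{j+1}(r)+e_j. \tag{2.19}$$
Combine the estimates for $g$ and $g-\nabla y_j$ with weights $\alpha_j,\beta_j$. By (2.2),
$$|g-\beta_j\nabla y_j|^2\le\beta_j^2J_j(r)+\alpha_j\beta_jD_j(r)+e_j.$$
Moreover,
$$G_jz_{j+1}-U^rz_{j+1}=\alpha_j(y_j-U^rz_j)+(g-\beta_j\nabla y_j).$$
Use convexity, and then apply $U$ and (2.10). This gives
$$J_{j+1}(r+1)\le J_j(r)+D_j(r)+O(e_j),\qquad r<m.$$

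Since $J_j(0)=|u_j|^2\lesssim E^2$, it follows for $m\le j\le L$ that
$$W_j(r)\le2J_j(r)+2|u_j|^2\le O(E^2)+2\sum_{s=0}^{r-1}D_{j-r+s}(s).$$
As $r$ and $s$ vary, the pairs $(j-r+s,s)$ are distinct. Let $\overline W_j$ be the average of $W_j(r)$ over $0\le r\le m$. By (2.19),
$$\overline W_j\le O(E^2)+\frac2b(\overline W_{j-m}-\overline W_j).$$
Thus $\overline W_j\le\frac2{2+b}\overline W_{j-m}+O(E^2)$. Iterating $\lfloor P/2\rfloor$ times gives $\overline W_L\lesssim E^2$.

By (2.12), $d_L\lesssim\sqrt{q_L}+M_L\lesssim E$. Also $\|T^sx_L-z_L(s)\|\lesssim\sqrt{q_L}$ for every $s$. Hence, for each $a$ in the support of $w$,
$$\|T^rx_L-x_L\|\lesssim d_L+\|T^{a+r}x_L-T^ax_L\|\lesssim E+\|z_L(a+r)-z_L(a)\|.$$
The average of the left side over $0\le r\le m$ is therefore $O(E)$. For $r\le Pl$, average the inequality
$$\|T^rx_L-x_L\|\lesssim\|T^sx_L-x_L\|+\|T^{r+s}x_L-x_L\|$$
over $0\le s\le Pl$. This proves (i).

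*Step 4. Regularity of the averaged iteration.*

If $Y\ge1$, (ii) follows from (2.4), so assume $Y\le1$. Put $f_j=|y_j|^2-|z_j|^2=O(Y)$. Then
$$|z_{j+1}|^2=|z_j|^2+\beta_jf_j-\alpha_j\beta_j|u_j|^2. \tag{2.20}$$
Since $f_j\le\varepsilon|z_j|^2$, we have $\sum|u_j|^2\lesssim1$.

Let $\tau_j=|u_{j+1}-u_j|$. Applying (2.2) to (2.17) gives $|u_{j+1}|^2+c\tau_j^2\le|u_j|^2+O(Y^2/L)$. With $\gamma=\sqrt\varepsilon\log N\le L^{-1/2}$, we obtain
$$\sum_{j<L}\Big(\tau_j^2+\big||u_{j+1}|^2-|u_j|^2\big|\Big)\lesssim Y^2,\qquad\gamma\sum_{j<L}(\tau_j+|\zeta_j|)\lesssim Y. \tag{2.21}$$

Define $t_j$ as in Lemma 2.3. Let $z(t)$ and $f(t)$ be the piecewise affine interpolants of $z_j$ and $f_j$, with $f=0$ outside $[0,t_L]$. For $h\ge1$ put
$$m_h=hY\min(1,hY),\qquad\lambda_{ij}=|z_i-z_j|^2-|y_i-y_j|^2.$$
Suppose $i,j\le k\le L$ are within $O(h)$ of one another. Then $|z_i-z_j|\lesssim\min(1,hY)$ and $|G_kz_i-y_i|\lesssim hY/L$, and likewise for $j$. Therefore
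$$0\le(1+2\varepsilon)|z_i-z_j|^2-|G_kz_i-G_kz_j|^2=\lambda_{ij}+O(m_h/L). \tag{2.22}$$

We claim that the positive parts satisfy
$$\sum\{\lambda_{ij}^+:\ i<j<L,\ h-1\le t_j-t_i\le h\}\lesssim m_h. \tag{2.23}$$
Indeed, if $t\in(t_i,t_{i+1})$ and $t+r\in(t_j,t_{j+1})$, expansion of the squares gives
$$\lambda_{ij}\le-\frac d{dt}|z(t+r)-z(t)|^2+O\Big(|u_j-u_i|^2+\big||u_j|^2-|u_i|^2\big|\Big).$$
For $0\le r\le h+1$, the integral of the right side over $t\in[0,t_L-r]$ is at most
$$O\big(\min(1,h^2Y^2)+hY^2\big)=O(m_h),$$
by (2.21) and $\sum|u_j|^2\lesssim1$. By (2.22), the negative parts of $\lambda_{ij}$ also have integral $O(m_h)$. Now integrate over $\max(0,h-2)\le r\le h+1$. Each pair in (2.23) occupies area at least $b^2$, so the claim follows.

*Step 5. Proof of* (ii).

Put $\Psi(z)=\sum_aw(a)\psi(z(a))$. Let $\nu$ be a probability vector on $\{0,\dots,L-1\}$ whose support has diameter $O(h)$ and largest element $k$.

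Apply Lemma 2.2(c) to $T^{n+k+s-a}$ and the random point $z_i(a)$, where $i$ has law $\nu$. Average over independent $a,s$ with law $w$. Jensen's inequality and (2.22) bound the average variance defect by a constant times
$$\ell=m_h/L+\max_{i,j\in\operatorname{supp}\nu}\lambda_{ij}^+.$$
The mean distance between $T^{n+k+s-a}z_i(a)$ and $y_i(s)$ is $O(|\zeta_i|+hY/L)$. The mean squared norm of the former is at least $|G_kz_i|^2\ge|y_i|^2-O(hY/L)$. Using Lemma 2.2(b), we get
$$\sum_i\nu_if_i\le\Psi\Big(\sum_i\nu_iz_i\Big)-\Psi\Big(\sum_i\nu_iy_i\Big)+O\Big(\sqrt{\varepsilon\ell}+\ell+\frac{hY}L+\gamma\sum_i\nu_i|\zeta_i|\Big). \tag{2.24}$$

We check the hypotheses of Lemma 2.3, with a constant multiple of $Y$. Let $\phi(t)=\Psi(z(t))$ on $[0,t_L]$ and $\phi=0$ elsewhere, so that $\phi=O(Y)$. Let $\nu^t$ be the interpolation weights at $t$.

For (a), take $\nu=(r'\nu^{t-r}+r\nu^{t+r'})/(r+r')$, where $r+r'>0$ and $h_0\le t\le t_L-h_0-2$. Since $\sum\nu_it_i=t$, the two arguments of $\Psi$ in (2.24) differ from $z(t)$ and $z(t+1)$ by $O(\sum\tau_j)$, the sum being over $|t_j-t|\le h_0+2$. Bound the errors in (2.24) by their maxima over the nodes in this range. Then (a) holds with
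$$\Phi(t)=\phi(t)-\phi(t+1)+e(t),$$
where $e\ge0$ does not depend on $r,r'$. By (2.21), (2.23) and Cauchy–Schwarz, $\int e\lesssim Y$. For the remaining $t$, it suffices to let $e$ be a constant multiple of $Y$ on a set of bounded measure. Thus $\int\Phi\lesssim Y$.

For (b), put $z^h(t)=\frac12(z(t-h)+z(t+h))$. Let $\Theta_h(t)=\Psi(z^h(t))-\phi(t)$ on $[h,t_L-h]$, and zero elsewhere. Then $\Theta_h=O(Y)$ and
$$\|\Theta_h\|_1\lesssim\gamma h^2\sum_j\tau_j+LN^{-10}\lesssim h^2Y.$$
For $h\le t\le t_L-h-2$, use (2.24) with $\nu=\frac12(\nu^{t-h}+\nu^{t+h})$. The first argument of $\Psi$ is $z^h(t)$. The second differs from $z^h(t+1)$ by $O(\sum\tau_j)$, summed over the nodes within distance $2$ of $t\pm h$.

Only lags $O(1)$ and $2h+O(1)$ occur in $\ell$, so $\int\ell\,dt\lesssim m_h$ by (2.23). The total error is therefore
$$O\big(\sqrt{\varepsilon Lm_h}+m_h+hY\big)=O(hY).$$
The remaining $t$ need an error $O(Y)$ on a set of measure $O(h)$. This verifies (b).

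Lemma 2.3 and (2.20) now give
$$|z_L|^2+b^2\sum_{j<L}|u_j|^2\le|z_0|^2+O(Y\log N).$$
Finally, $|z_0|^2\le1+\varepsilon$, and (2.18) gives
$$\|x_L\|\le\|y_L(0)\|+O(E)\le|z_L|+O(E),\qquad\sum_{j<L}d_j^2\le2\sum_{j<L}|u_j|^2+O(E^2).$$
This proves (ii). □

## 3. Main results

A mapping $T$ is semi-compact if every bounded sequence with $x_n-Tx_n\to0$ has a strongly convergent subsequence.

**Theorem 3.1.** *Let $C$ be a nonempty closed convex subset of a real Hilbert space. Let $T:C\to C$ satisfy (1.1), with $F(T)\neq\emptyset$ and $k_n=1+O(n^{-p})$ for some $p>1/2$. Assume (B). Then the sequence (1.2) satisfies $\|x_n-Tx_n\|\to0$ and converges weakly to the fixed point $z=\lim_nP_{F(T)}x_n$. If $T$ is semi-compact, the convergence is strong.*

*Proof.* We may assume $p\le3/5$. Fix $q\in F(T)$ and translate it to $0$. For large $N$, put $a_n=\|x_n\|^2$ and $a^*=\max_{N\le n\le2N}a_n$. By (2.4), if $N\le n\le n'\le2N$ and $n'-n\le4K$, then
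$$a_{n'}\le a_n+O(K\varepsilon a^*),\qquad\sum_{j=n}^{n'}d_j^2\lesssim a^*. \tag{3.1}$$

Let $N+4K\le M\le2N$, and put $\Sigma=\sum_{j=N+2K}^{M-K}d_j^2$. By (3.1), $\sum_{j=N}^Md_j^2\lesssim\Sigma+a^*$. Set $s_2=0$ and $s_{i+1}=s_i+P^{i+2}$. Then
$$\sum_{n=N+s_i}^{M-1}\omega_{P^i}(x_n)^2\lesssim P^4(\Sigma+a^*),\qquad2\le i\le I_0-2.$$
For $i=2$ this is (2.5). The induction step follows by squaring and summing Lemma 2.4(i), since $N\varepsilon^2\le1$. The number of steps depends only on $p$.

Let $E_n$ be the quantity in Lemma 2.4 with $L=K$. Since $s_{I_0-2}\le K$,
$$\sum_{n=N+K}^{M-K}E_n\lesssim P^2\sqrt{N(\Sigma+a^*)}.$$
Sum Lemma 2.4(ii) over these $n$ and divide by $K$. By (2.3),
$$\frac1K\sum_{n=M-K+1}^Ma_n+c\Sigma\le\frac1K\sum_{n=N+K}^{N+2K-1}a_n+O(N^{-\delta}\log N)(\Sigma+a^*).$$
Absorbing the term containing $\Sigma$ and using (3.1), we obtain $a_M\le a_N+N^{-\delta/2}a^*$. By (3.1), this also holds for $N\le M\le N+4K$.

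Thus $a^*\le(1+2N^{-\delta/2})a_N$. Applying this at $N,2N,4N,\dots$ gives
$$\sup_{m\ge N}\|x_m-q\|^2\le\big(1+O(N^{-\delta/2})\big)\|x_N-q\|^2, \tag{3.2}$$
uniformly in $q\in F(T)$.

Consequently $\|x_n-q\|$ and $\operatorname{dist}(x_n,F(T))$ converge. By (2.4), $d_n\to0$, and by (2.5), $x_n-Tx_n\to0$. Lemma 2.1 shows that every weak cluster point $w$ belongs to $F(T)$.

We identify the limit as in [9]. Put $u_n=P_{F(T)}x_n$. For $m\ge n$, (3.2) gives
$$\|u_m-u_n\|^2\le\|x_m-u_n\|^2-\|x_m-u_m\|^2\to0\qquad(n\to\infty),$$
uniformly in $m$. Hence $u_n\to z\in F(T)$. Passing to the limit along a subsequence in $\langle x_n-u_n,w-u_n\rangle\le0$ gives $w=z$. Therefore $x_n\rightharpoonup z$.

If $T$ is semi-compact, a subsequence converges strongly to $z$. Since $\|x_n-z\|$ has a limit, $x_n\to z$. □

**Theorem 3.2.** *There are a bounded closed convex subset $C$ of a separable Hilbert space, a mapping $T:C\to C$ satisfying (1.1) with $k_n=1+O(n^{-1/2})$ and $F(T)\ne\emptyset$, and a point $x_1\in C$, such that (1.2) with $\alpha_n\equiv3/5$ does not converge weakly.*

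*Proof.* Put $\alpha=3/5$ and $\beta=2/5$. We first construct the sequence for $n\ge n_0$, where $n_0$ is large. Unless stated otherwise, constants are independent of $n_0$, and $\asymp$ denotes bounds in both directions.

*Step 1. The space.*

On $(0,n_0^{-3/2}]$, let $\mu_1$ be Lebesgue measure and define $\mu_2$ by
$$\mu_2(0,e^{-u}]=\exp\big(-u(2+\sin\log u)\big).$$
The functions $m_i(\theta)=\mu_i(0,\theta]$ satisfy $\frac12\le d\log m_i/d\log\theta\le4$. Consider the real Hilbert space
$$H=L^2(\mu_1;\mathbb C)\oplus L^2(\mu_2;\mathbb C)\oplus\mathbb R.$$
Let $U$ multiply the first two components by $e^{\mathrm i\theta}$. This isometry preserves the bounded closed convex set
$$D=\{(z_1,z_2,s):\|z_1\|\le1-s,\ \|z_2\|\le s\}.$$

For $z_1,z_2\neq0$, write $\hat z_i=z_i/\|z_i\|$, $e_1=(\hat z_1,0,1)$ and $e_2=(0,\hat z_2,-1)$. The points
$$x=\big((1-\sigma)\hat z_1,\sigma\hat z_2,\sigma\big)+t_1e_1+t_2e_2,\qquad0<\sigma<1,\quad t_1,t_2>0, \tag{3.3}$$
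form an open set, on which $\sigma,t_1,t_2$ are affine functions of $\|z_1\|,\|z_2\|,s$. The vectors $e_i$ are outer normals to $D$ at the first summand. That summand is therefore $P_Dx$.

For $\gamma_j\in[1/3,1/2]$, let
$$\Pi_n(\theta)=\prod_{j=n_0}^{n-1}(1-\gamma_j+\gamma_je^{\mathrm ij\theta}).$$
Each factor has squared modulus $1-4\gamma_j(1-\gamma_j)\sin^2(j\theta/2)$. Thus $|\Pi_n|\asymp1$ for $\theta\le n^{-3/2}$, and everywhere on our interval
$$|\Pi_n(\theta)|^2\lesssim\exp\big(-c\min(n^3\theta^2,n)\big).$$
The latter bound is trivial for $n\le2n_0$; otherwise sum $\sin^2(j\theta/2)$ over $n/2\le j<n$. Integrating over dyadic intervals gives, in both spaces,
$$\|\Pi_n\|^2\asymp m_i(n^{-3/2}),\qquad\|(U^n-I)\Pi_n\|^2\asymp\|\Pi_n\|^2/n. \tag{3.4}$$

*Step 2. A divergent sequence.*

We construct $x_n$ of the form (3.3), with $t_1=t_2=n^{-1/2}$, such that each $z_i$ is a positive multiple of a product $\Pi_n$. The last coordinate of $x_n$ is then $\sigma_n$. Start with $\sigma_{n_0}=1/2$.

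Given $x_n$, put $r_i=\|z_i\|$ and $v_{i,n}=\|(U^n-I)\hat z_i\|^2\asymp1/n$. For numbers $q_i=O(1/n)$ to be chosen, set
$$y_n=U^n(x_n+q_1e_1+q_2e_2),\qquad x_{n+1}=\alpha x_n+\beta y_n.$$
As long as $r_i\asymp1$, the new product factor has
$$\gamma_n=\beta(r_i+q_i)/(r_i+\beta q_i)=\beta+O(1/n).$$
By (2.2), the new component norms are $r_i+\beta q_i-\ell_i$, where
$$\ell_i=\tfrac12\alpha\beta r_iv_{i,n}(1+O(1/n)).$$

Put $\Delta=(n+1)^{-1/2}-n^{-1/2}$. The point $x_{n+1}$ has the required form if
$$\beta q_1=\Delta+\tfrac13(2\ell_1+\ell_2),\qquad\beta q_2=\Delta+\tfrac13(\ell_1+2\ell_2).$$
The right sides are continuous in $(q_1,q_2)$ and uniformly $O(1/n)$. Brouwer's theorem gives a solution in a square of side $O(1/n)$, and then
$$\sigma_{n+1}-\sigma_n=(\ell_1-\ell_2)/3. \tag{3.5}$$
This increment is $O(1/n)$. It is positive when $\sigma_n$ is small and negative when $1-\sigma_n$ is small. Hence $\sigma_n$ stays in a fixed compact subinterval of $(0,1)$, and the induction continues.

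By (2.2) and (3.4),
$$\alpha\beta\sum_{j=n_0}^{n-1}v_{i,j}=-\log m_i(n^{-3/2})+O_{n_0}(1).$$
Thus $\sum v_{2,j}/\sum v_{1,j}=2+\sin\log(\frac32\log n)+o(1)$ has no limit. If $\sigma_n\to\sigma$, summation of (3.5) would force this ratio to tend to $(1-\sigma)/\sigma$. Therefore $\{x_n\}$ does not converge weakly.

*Step 3. Separation.*

We claim that
$$\|x_n-x_m\|\gtrsim n^{-1/2}\quad(m\ne n),\qquad\|x_n-y_m\|\gtrsim n^{-1/2}\quad(\text{all }m). \tag{3.6}$$
If $m\notin[n/2,2n]$, compare the distances to $D$. They are $\sqrt{2/m}+O(1/m)$ for both $x_m$ and $y_m$.

Otherwise put $k=|n-m|+1$ and $\theta_*=c\min(n^{-3/2},1/(nk))$, with $c$ small. For $\theta\le\theta_*$, each factor with index $j$ between $m$ and $n$ has argument $\beta j\theta(1+O(1/n))$. The point $y_m$ has the additional argument $m\theta$.

Since $2\beta<1<3\beta$, the arguments of the first components differ by $\asymp nk\theta$ in both cases of (3.6). The first component of $x_n$ has squared modulus $\asymp n^{3/2}$ on this interval. The squared distance is therefore at least a constant times
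$$n^{3/2}\int_0^{\theta_*}(nk\theta)^2\,d\theta\gtrsim\min(k^2/n,\sqrt n/k)\gtrsim1/n.$$

It follows that, for a small fixed $c_1$, the balls $\mathcal B_n$ with centre $x_n$ and radius $c_1n^{-1/2}$ are disjoint and contain no $y_m$. They lie in the set (3.3), and $t_i\asymp n^{-1/2}$ and $\|z_i\|\asymp1$ on $\mathcal B_n$.

*Step 4. The mapping.*

Write $x=\pi+\nu$, where $\pi=P_Dx$. The formula
$$S^mx=U^m\big(\pi+(1+m\|\nu\|^3)^{-1/3}\nu\big)$$
defines the powers of a single mapping $S$, because a positive rescaling of $\nu$ leaves the projection unchanged.

Let $U^{-n}y_n=P_Dx_n+\nu_n$. Then $S^n$ sends
$$P_Dx_n+(1-n\|\nu_n\|^3)^{-1/3}\nu_n=x_n+a_{1,n}e_1+a_{2,n}e_2$$
to $y_n$, and $a_{i,n}=O(1/n)$. Define $h=I$ outside the balls, and
$$h(x)=x+\Big(1-\frac{\|x-x_n\|}{c_1n^{-1/2}}\Big)\big(a_{1,n}e_1(x)+a_{2,n}e_2(x)\big),\qquad x\in\mathcal B_n.$$
On $\mathcal B_n$, the mapping $h-I$ is $O(n^{-1/2})$-Lipschitz and vanishes at the boundary. Hence $h$ is a bi-Lipschitz bijection of $H$ that preserves each ball, and $P_Dh=P_D$. Set $T=h^{-1}Sh$. Then $T^nx_n=y_n$ for $n\ge n_0$.

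To estimate $T^m$, note that $\|x-x'\|^2=\|\pi-\pi'\|^2+e^2$, where
$$e^2=\|\nu-\nu'\|^2+2\langle\nu,\pi-\pi'\rangle+2\langle\nu',\pi'-\pi\rangle.$$
All three terms are nonnegative. The mappings $h^{\pm1}$ and $S^m$ preserve $\|\pi-\pi'\|$.

Consider nearby points at distance approximately $\varrho>0$ from $D$. The mappings $h^{\pm1}-I$ are locally $O(\varrho)$-Lipschitz, and $h^{\pm1}$ multiply each $t_i$ by $1+O(\varrho)$. Thus they increase $e$ by at most $O(\varrho)\|x-x'\|$. As $x'\to x$, the mapping $S^m$ multiplies $e$ by at most $\lambda+o(1)$, where $\lambda=(1+m\varrho^3)^{-1/3}$, in its first term $\|\nu-\nu'\|$; it multiplies the other two terms of $e^2$ by $\lambda+o(1)$. In particular it multiplies $e^2$ by at most $\lambda+o(1)$. It also replaces $\varrho$ by $\lambda\varrho$.

Now take $\varrho=\operatorname{dist}(h(x),D)$. It follows that the squared upper local Lipschitz constant of $T^m$ at $x\notin D$ is at most
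$$\max_{0\le e\le1}\big\{1-e^2+\lambda(e+c_2\varrho)^2\big\}$$
for a constant $c_2$. If $\varrho\le m^{-1/2}$, this is $1+O(m^{-1/2})$. In general it is at most $1+c_2^2\lambda\varrho^2/(1-\lambda)$. If $m^{-1/2}\le\varrho\le m^{-1/3}$, the excess is $O(1/(m\varrho))=O(m^{-1/2})$.

If $\varrho\ge m^{-1/3}$, then $\lambda\le2^{-1/3}$, and we treat the terms of $e^2$ separately. Under $T^m$, the last two terms are multiplied by at most $\lambda(1+O(n_0^{-1/2}))+o(1)\le1$. The quantity $\|\nu-\nu'\|$ becomes at most $(\lambda+o(1))(\|\nu-\nu'\|+c_2\varrho\|x-x'\|)$. The excess is therefore $O(\lambda^2\varrho^2)=O(m^{-2/3})$.

On $D$ we have $T^m=U^m$. A segment meets $D$ in a subsegment or not at all, so continuity turns these local bounds into
$$\operatorname{Lip}T^m\le1+O(m^{-1/2}).$$

The same computation shows that $S$ is nonexpansive. For large $n_0$ we therefore have $\operatorname{Lip}T^m\le\operatorname{Lip}h\cdot\operatorname{Lip}h^{-1}<3/2$ for all $m$. By the contraction principle, each $\alpha I+\beta T^m$ maps $H$ onto $H$. Solving backwards gives $x_{n_0-1},\dots,x_1$ satisfying (1.2).

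Finally, take $C=\{x:\operatorname{dist}(x,D)\le R\}$, with $R\ge1$ large enough that $x_1\in C$. This set is bounded, closed, convex and $T$-invariant, and $0\in F(T)$. □

**Corollary 3.3.** *Let $p>0$. Theorem 1.1 remains valid with (1.3) replaced by $k_n=1+O(n^{-p})$ if and only if $p>1/2$. The same is true if only bounded sets $C$ are considered.*

*Proof.* Theorem 3.1 gives sufficiency. The example in Theorem 3.2 satisfies the hypothesis for every $p\le1/2$. □

**Remark 1.** For the equilibrium scheme (1.4), convergence holds for $p>1$ under the hypotheses of [9]. It can fail for every $0<p<1$, even with linear data.

For $N\ge1$, put $\eta=N^{-p}$. Let $Q_N$ be an idempotent on $\mathbb R^2$ of norm $1+\eta$. Its symmetric part has a unit eigenvector $u_N$ with eigenvalue $1+\eta/2$. On $H=\bigoplus_N\mathbb R^2$, define
$$T=\bigoplus_N(1+N^{-p})^{-1/N}Q_N,\qquad M=\bigoplus_N\mathbb Ru_N.$$
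Then $\|T^m\|\le1+m^{-p}$. Take $C=H$, $F=0$, $A=I-P_M$ and $\lambda_n=1$, and assume (B). The mapping $A$ is $1$-inverse-strongly monotone, $0$ is a common solution, and $x_{n+1}=P_My_n$.

For $n\le N/4$, the $n$-th step multiplies $u_N$ by
$$\alpha_n+(1-\alpha_n)(1+\eta)^{-n/N}(1+\eta/2)\ge1+b\eta/5.$$
Since $N\eta\to\infty$, the uniform boundedness principle gives a starting point whose iterates are unbounded.

**Remark 2.** We have not extended Theorem 3.1 to asymptotically $k$-strict pseudo-contractions with $k>0$. Also, Corollary 3.3 concerns all parameter sequences satisfying (B). It leaves open whether a particular choice, such as $\alpha_n\equiv1/2$, allows slower decay.
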